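# The Memory Needed to Calibrate a Computer Model in $k$ Passes over Massive Physical Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling methods calibrate a computer model by reading the physical observations a few times and keeping few of them. We determine how much any method has to keep. Suppose that the model has $q$ parameters and Hölder smoothness $\nu$ in them, the responses have bounded mean square, the least squares loss grows quadratically away from its minimizer, and the $n$ observations are stored in arbitrary order. For $\nu\ge2$ and fixed $k$, the worst-case memory needed to get within $\varepsilon$ of the full data estimator in $k$ passes is $\min(n,\varepsilon^{-1/a_k})$ up to logarithmic factors, where
$$a_k=\Big(\frac12+\frac{\nu-1}{q}\Big)\sum_{j=0}^{k-1}(\nu-1)^j .$$
For $\nu<2$, the smallest possible product of memory and passes is $\min(n,\varepsilon^{-2q(2-\nu)/(q+2\nu)})$, again up to logarithmic factors. We also find the exponents for models that are jointly smooth in inputs and parameters. The lower bounds hold for all randomized algorithms. The upper bounds are attained by a $k$-step Poisson subsampling algorithm with control variates.

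## 1 Introduction

Calibration chooses the unknown parameters of a computer model so that its output agrees with physical observations (Kennedy and O'Hagan, 2001). The model is usually imperfect. The target is then the parameter of best fit, and ordinary least squares (OLS) is the simplest root-$n$ consistent estimator of it (Tuo and Wu, 2015; Wong et al., 2017).

Lv, Wang and Yu (2022) studied calibration when the observations do not fit in memory and repeated sweeps through them are too slow. Building on optimal subsampling (Wang et al., 2018), they proposed a two-step algorithm. One pass yields a pilot estimator, and a second pass draws a Poisson subsample of expected size $r$ for inverse probability weighted least squares (IPWLS). For $r\ll n$ the error is of order $r^{-1/2}$, and the sampling probabilities optimize its constant. This leaves open what can be achieved with the same memory and the same number of passes by any method.

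Trade-offs between passes and memory are known for selection (Munro and Paterson, 1980) and for low-dimensional linear programming (Chan and Chen, 2007; Guha and McGregor, 2008; Assadi et al., 2019). There the exponent of the memory is of order $1/k$, and smoothness plays no role. Li et al. (2023) found nearly optimal sizes of a single summary for $\ell_p$ losses of linear models in fixed dimension. Salehkaleybar et al. (2021) studied one-round distributed estimation with smooth losses and identically distributed data. These are the closest results we know of. They do not give the multi-pass trade-off for nonlinear least squares.

Under the assumptions of Section 2, we prove the following.

- For smoothness $\nu\ge2$, we find the exact exponent of the worst-case memory for every number of passes. When $\nu=3$, two passes and memory for $r$ observations give error $r^{-3/2-6/q}$ up to logarithms, and this exponent cannot be improved.
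- For $\nu<2$, polynomial cost is unavoidable however many passes are made. We find the exact exponent of the product of memory and passes.
- For $\nu\ge2$, the memory needed for root-$n$ calibration in $k$ passes is $n^{1/(2a_k)}$ up to logarithms. The lower bound holds even for a design known in advance. For such a design, a perfect model needs only $O(\log n)$ bits and one pass.

The algorithm combines polynomial approximation with Monte Carlo sampling of the remainder. This idea comes from Bakhvalov (1959) and Heinrich and Sindambiwe (1999), and related control variates are used in subsampling by Quiroz et al. (2019) and Zhao and Tang (2026). The main new step is in the lower bounds. We encode a chain of pointers, at rapidly shrinking scales, in the discrepancy of a smooth and strongly convex calibration problem. The tools are representations of the type of Kashin (1977) and the pointer chasing method of Nisan and Wigderson (1993).

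Section 2 fixes the setting. Section 3 states the main results, and Section 4 gives the algorithm. Section 5 evaluates the exponents in examples, and Section 6 discusses limitations. The proofs are in the Supplementary Material.

## 2 Preliminaries

Let $\Omega=[0,1]^d$ and $\Theta=[0,1]^q$. The computer model is $y^s:\Omega\times\Theta\to\mathbb R$, and the physical data are $(x_i,y_i)$, $i=1,\dots,n$. Like Lv et al. (2022), we neglect emulation error. If a surrogate is used, $y^s$ denotes the surrogate. The OLS estimator $\hat\theta$ minimizes
$$L(\theta)=\frac1n\sum_{i=1}^n\,[y_i-y^s(x_i,\theta)]^2$$
over $\Theta$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $o$ for the center of $\Theta$.

A *$k$-pass procedure with $S$ bits* reads the data $k$ times in the order $1,\dots,n$. Between consecutive observations it keeps only a state in $\{0,1\}^S$. Its update rules are arbitrary and may be randomized. They may depend on the model, on $n$, and on the current pass and position. The output $\tilde\theta$ is computed from the last state.

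For $\nu>0$, let $\underline\nu$ be the largest integer strictly below $\nu$. The Hölder norm $\|g\|_\nu$ is the maximum of the sup norms of the derivatives of order at most $\underline\nu$ and the $(\nu-\underline\nu)$-Hölder constants of those of order $\underline\nu$. We assume one of (H.1) and (H.1′), together with (H.2) and (H.3).

**(H.1)** $\|y^s(x,\cdot)\|_\nu\le B$ for every $x\in\Omega$.

**(H.1′)** $\|y^s\|_\nu\le B$, as a function on $\Omega\times\Theta$.

**(H.2)** $n^{-1}\sum_i y_i^2\le B^2$, and the coordinates of the $x_i$ are multiples of $2^{-b}$, for an integer $b\ge\log_2n$.

**(H.3)** $L(\theta)-L(\hat\theta)\ge\lambda|\theta-\hat\theta|^2$ for all $\theta\in\Theta$.

With $\nu=3$, (H.1) is a global version of the smoothness assumed by Lv et al. (2022). Assumption (H.1′) adds smoothness in the inputs. In (H.2), $b$ is the precision to which inputs are recorded. Assumption (H.3) expresses identifiability and does not require convexity. It holds for some $\lambda>0$ with probability tending to one if $L$ and its Hessian converge uniformly to those of a $C^2$ function with a unique, interior, nondegenerate minimizer.

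Let $\mathcal M_k(n,\varepsilon)$ be the least $S\ge1$ with the following property. For every model in the chosen class, some $k$-pass procedure with $S$ bits satisfies $P(|\tilde\theta-\hat\theta|\le\varepsilon)\ge2/3$ on every data set obeying (H.2) and (H.3).

Throughout, $n\ge3$, $0<\varepsilon\le1/2$ and $\Lambda=\log(nk/\varepsilon)$. We take $0<\lambda\le1/(8q)$ and $B\ge B_0(\nu,d,q)$; only the lower bounds need $\lambda$ small and $B$ large. Constants $c,C>0$ depend only on $\nu,d,q,B,\lambda$.

## 3 Calibration with Limited Memory

### 3.1 Smooth Computer Models

Put $p_1=q$ under (H.1) and $p_1=\min(d,q)$ under (H.1′). In both cases put $p_j=q$ for $j\ge2$. Define
$$a_0=0,\qquad a_j=\frac12+(\nu-1)\Big(a_{j-1}+\frac1{p_j}\Big).\tag{3.1}$$
Under (H.1), this is the exponent in the abstract.

**Theorem 1.** *Let $\nu\ge2$. For every $k\ge1$,*
$$c\,k^{-5}\min(n,\varepsilon^{-1/a_k})\ \le\ \mathcal M_k(n,\varepsilon)\ \le\ C\min(n,\varepsilon^{-1/a_k})\,\Lambda(b+\Lambda).$$
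*The lower bound holds even if the procedure knows the design, the responses lie in $[-1,1]$, and $L$ is strongly convex.*

The recursion can be read as follows. Suppose $\hat\theta$ is known to within $h$, and there is room for $R$ numbers. The gradient of the loss can then be tabulated on a mesh of width $hR^{-1/q}$, leaving a remainder of order $(hR^{-1/q})^{\nu-1}$. A subsample reduces the remainder by a further factor $R^{-1/2}$. Theorem 1 says that no way of combining the passes beats repeating this step. Smoothness in the inputs changes only the first step, and only when $d<q$.

**Remark 3.1.** The proof of the lower bound also covers parallel calibration. It applies when the data are divided among $k+1$ machines, each machine broadcasts $S$ bits in each of $k$ rounds, and the estimator is computed from the broadcasts.

### 3.2 Non-smooth Computer Models

For $0<\nu<2$, define
$$\beta=\frac{2q(2-\nu)}{q+2\nu}\ \text{ under (H.1)},\qquad \beta=\min\Big\{\frac{2q(2-\nu)}{q+2\nu},\frac{4d}{d+2\nu}\Big\}\ \text{ under (H.1′)}.$$

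**Theorem 2.** *Let $0<\nu<2$. For every $k\ge1$,*
$$k\,\mathcal M_k(n,\varepsilon)\ge c\min(n,\varepsilon^{-\beta}).$$
*For $k=\lceil\log_2(1/\varepsilon)\rceil$, we have $\mathcal M_k(n,\varepsilon)\le C\min(n,\varepsilon^{-\beta})\,\Lambda(b+\Lambda)$.*

The two theorems show a sharp change at two derivatives.

**Corollary 3.1.** *Let $b=O(\log n)$ and fix $A>2$. Let $k_n$ be the least $k$ with $\mathcal M_k(n,n^{-1/2})\le(\log n)^A$. As $n\to\infty$:*

1. *If $\nu>2$, then $k_n=(\log\log n-\log\log\log n)/\log(\nu-1)+O(1)$.*
2. *If $\nu=2$, then $k_n$ is of order $\log n/\log\log n$.*
3. *If $\nu<2$, then $k_n\ge c\,n^{\min(1,\beta/2)}(\log n)^{-A}$.*

For $\nu=3$, the $\log_2\log n$ sweeps of a quadratically convergent iteration are therefore optimal to first order among all procedures with polylogarithmic memory.

### 3.3 Asymptotic Properties

Now let $y_i=\zeta(x_i)+e_i$. The design is fixed, the true process satisfies $|\zeta|\le1$, and the errors are independent draws from a fixed law with mean zero and variance $\sigma^2<B^2-1$. Let $\theta^*$ minimize
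$$L^*(\theta)=\frac1n\sum_{i=1}^n[\zeta(x_i)-y^s(x_i,\theta)]^2 .$$
This is the usual true value when inputs are weighted by the design distribution.

**Theorem 3.** *Let $\nu\ge2$, fix $k$, and let $b=O(\log n)$. Consider models satisfying (H.1) or (H.1′), with the corresponding $a_k$.*

1. *Suppose (H.2) and (H.3) hold with probability tending to one. Algorithm 2 below achieves $\sqrt n(\tilde\theta-\hat\theta)\to0$ in probability, with $k$ passes and $O(n^{1/(2a_k)}\log^4n)$ bits. If $k\ge2$, it uses $O(n)$ model evaluations, apart from minimizing the $k$ stored losses.*
2. *Suppose $S_n=o(n^{1/(2a_k)})$. There are sequences of models and designs, and numbers $K_n\to\infty$, with the following property. For all large $n$, every $k$-pass procedure with $S_n$ bits has
$$P\big(\sqrt n\,|\tilde\theta-\theta^*|>K_n\big)\ge1/2$$
for some $\zeta$, even if it knows the design. These instances satisfy (H.2) and (H.3) with probability tending to one.*

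Here one model evaluation returns $y^s$ and its $\theta$-derivatives of order at most $\underline\nu$ at one point. By part 1, $\tilde\theta$ inherits any root-$n$ limit law of the OLS estimator. By part 2, polynomially less memory does not even give the root-$n$ rate.

For a known design, this cost is caused by model discrepancy.

**Proposition 3.1.** *Let (H.1) hold with $\nu\ge2$. Suppose that $\zeta=y^s(\cdot,\theta^*)$, that $L^*(\theta)\ge\lambda|\theta-\theta^*|^2$ on $\Theta$, and that the procedure knows the design. Then one pass and $O(\log n)$ bits suffice for $|\tilde\theta-\theta^*|=O_p(n^{-1/2})$.*

## 4 Implementation of the Calibration Method

### 4.1 Augmented IPWLS Calibration

Put $\ell_i(\theta)=y^s(x_i,\theta)^2-2y_i\,y^s(x_i,\theta)$ and $W_i=1+|y_i|$. Then $n^{-1}\sum_i\ell_i$ differs from $L$ by a constant, and $\|\ell_i\|_\nu\le CW_i$.

For $0<\delta\le1$, let $\bar\delta=1/\lceil1/\delta\rceil$. We use two approximations of $\ell_i$.

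*Approximation in the parameter.* Fix a smooth $\phi$, supported in $(-1,1)^q$, whose integer translates sum to one. Let $T_u\ell_i$ be the Taylor polynomial of degree $\underline\nu$ at $u$, and set
$$P_\delta\ell_i(\theta)=\sum_{u\in\bar\delta\mathbb Z^q\cap\Theta}\phi\big((\theta-u)/\bar\delta\big)\,T_u\ell_i(\theta).$$
On a cube of radius $h\ge\delta$, any weighted sum of the $P_\delta\ell_i$ is determined by $O((h/\delta)^q)$ running sums of Taylor coefficients.

*Approximation in the input, under (H.1′).* Divide $\Omega$ into cubes of side $\bar\delta$. In each cube use tensor product interpolation of degree $\underline\nu$, with nodes $u$ in a fixed pattern and cardinal functions $I_u$. Set
$$P^x_\delta\ell_i(\theta)=\sum_uI_u(x_i)\big[y^s(u,\theta)^2-2y_i\,y^s(u,\theta)\big].$$
The sum over $i$ is determined by the $O(\delta^{-d})$ running sums $\sum_iI_u(x_i)$ and $\sum_iy_iI_u(x_i)$.

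For either operator $P$, we have on $\Theta$
$$|\ell_i-P\ell_i|\le CW_i\delta^\nu,\qquad |\nabla(\ell_i-P\ell_i)|\le CW_i\delta^{\nu-1}\ \text{ if }\nu\ge2.\tag{4.1}$$
For $P_\delta$, this follows from Taylor's theorem and the product rule. For $P^x_\delta$, interpolation has a bounded Lebesgue constant, reproduces polynomials of degree $\underline\nu$, and commutes with $\nabla_\theta$. The $\theta$-gradients have smoothness $\nu-1$ in $x$, which gives (4.1).

Given a radius $h$ and a resolution $R$, a pass is of one of two types:

- *parameter type:* $\delta=hR^{-1/q}$, $P=P_\delta$ and $P'=P_h$;
- *input type:* $\delta=R^{-1/d}$ and $P=P'=P^x_\delta$.

> **Algorithm 1: Augmented IPWLS calibration**
>
> **Input:** a pilot $\theta_0$, a radius $h$, a resolution $R$, and sizes $r,r'$. Let $Q=\{\theta\in\Theta:|\theta-\theta_0|_\infty\le h\}$.
>
> **For** $i=1,\dots,n$: draw independent Bernoulli variables $\xi_i$ and $\xi_i'$ with means $\pi_i=\min(1,rW_i/n)$ and $\pi_i'=\min(1,r'W_i/n)$. Add $P'\ell_i+(\xi_i'/\pi_i')(P\ell_i-P'\ell_i)$, restricted to $Q$, to the running sums. Store $(x_i,y_i)$ if $\xi_i=1$.
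>
> **Estimation:** minimize over $Q$
> $$\tilde L=\frac1n\sum_{i=1}^n\Big[P'\ell_i+\frac{\xi_i'}{\pi_i'}(P\ell_i-P'\ell_i)+\frac{\xi_i}{\pi_i}(\ell_i-P\ell_i)\Big].$$

The indicators $\xi_i'$ serve only to save model evaluations, since $P\ell_i$ is needed in the running sums only when $\xi_i'=1$.

Responses are rounded on reading, and running sums after each update, to multiples of $\tau=c\varepsilon^2/n$. The algorithm stops and returns $o$ if $\sum\xi_i>2(2+B)r$, if $\sum\xi_i'>2(2+B)r'$, or if it reads a response exceeding $B\sqrt n$ in absolute value.

**Lemma 4.1.** *Assume (H.1), or (H.1′) for the input type, and assume (H.2). Let $1\le R\le n$, $\varepsilon\le h\le1$, $\eta=\lambda/32$, and $r=KR\Lambda$ for a large constant $K$. Algorithm 1 uses at most $CR\Lambda(b+\Lambda)$ bits. If $\hat\theta\in Q$, then with probability at least $1-1/(nk)$ its output satisfies the following.*

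1. *If $r'=n$, then $L(\tilde\theta)-L(\hat\theta)\le\eta(R^{-1/2}\delta^\nu+\varepsilon^2)$.*
2. *If $\nu\ge2$ and $r'=rR^{2(\nu-1)/q}$, then $L(\tilde\theta)-L(\hat\theta)\le\eta(R^{-1/2}\delta^{\nu-1}|\tilde\theta-\hat\theta|+\varepsilon^2)$.*

### 4.2 The $k$-step Algorithm

For $\nu\ge2$ and $R\ge1$, define
$$h_0=1,\qquad\delta_j=h_{j-1}R^{-1/p_j},\qquad h_j=R^{-1/2}\delta_j^{\nu-1}.\tag{4.2}$$
By (3.1), $h_j=R^{-a_j}$.

> **Algorithm 2: $k$-step algorithm for $\nu\ge2$**
>
> Set $R=\varepsilon^{-1/a_k}$. If $R>n$, store all the rounded data and minimize their loss. Otherwise set $\tilde\theta_0=o$.
>
> **Step $j=1,\dots,k$:** run Algorithm 1 with pilot $\tilde\theta_{j-1}$, radius $h_{j-1}$, and $r,r'$ as in part 2 of Lemma 4.1. Use the input type if $p_j<q$, and the parameter type otherwise. Round the result to a dyadic point $\tilde\theta_j\in\Theta$ within distance $\varepsilon/4$.
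>
> **Output** $\tilde\theta_k$.

## 5 Examples

**Example 1.** Under (H.1) with $\nu=3$, we have $a_k=(2^k-1)(q+4)/(2q)$. Memory for $r$ observations gives error $r^{-1/2-2/q}$ in one pass and $r^{-3/2-6/q}$ in two, up to logarithms. For comparison, two-step IPWLS gives $r^{-1/2}$, and a full data Newton step from a uniform pilot gives $r^{-1}$.

**Example 2.** Under (H.1) with $\nu=1$, the model is only Lipschitz in its parameters. Accuracy $n^{-1/2}$ then requires the product of memory and passes to be at least $cn^{q/(q+2)}$.

The table gives the exponent of $n$ in the memory needed for accuracy $n^{-1/2}$ under (H.1).

| | $q=1$ | $q=2$ | $q=4$ | $q=6$ |
|---|---|---|---|---|
| $\nu=3$, one pass | 1/5 | 1/3 | 1/2 | 3/5 |
| $\nu=3$, two passes | 1/15 | 1/9 | 1/6 | 1/5 |
| $\nu=3$, three passes | 1/35 | 1/21 | 1/14 | 3/35 |
| $\nu=1$, $\lceil\log_2n\rceil$ passes | 1/3 | 1/2 | 2/3 | 3/4 |

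## 6 Discussion

We have found the worst-case memory exponents of least squares calibration under Hölder smoothness and quadratic growth. The optimal algorithm still uses a Poisson subsample, but only for the part of the loss that the running sums miss.

The lower bounds are minimax statements. The hard model depends on $n$, $k$ and $\varepsilon$, and the data are sorted by input. The bounds say nothing about randomly shuffled data or about one particular model. The upper bounds do not count the time spent minimizing the stored losses. We have not determined the logarithmic factors, or the exponent for each fixed $k$ when $\nu<2$.

---

# Supplementary Material

## A Technical Proofs

### A.1 Proof of Lemma 4.1

The state holds $O(R)$ running sums, $O(r)$ observations, the pilot and two counters. Each sum and each response is bounded by a polynomial in $n$ and is stored to precision $\tau$. This gives the memory bound.

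Rounding changes $n^{-1}\sum\ell_i$ and the stored value of $\tilde L$ by at most $Cn\tau$, uniformly in $\theta$. For small $c$ in the definition of $\tau$, its total effect on the inequalities of the lemma is at most $\eta\varepsilon^2/2$. We may therefore work with rounded responses and exact sums. Then $n^{-1}\sum W_i\le2+B$. By Chernoff's inequality, the algorithm stops early with probability at most $2e^{-r/3}$.

Let $\Delta=\tilde L-n^{-1}\sum\ell_i$, so that
$$\Delta=\frac1n\sum_i\Big(\frac{\xi_i}{\pi_i}-1\Big)(\ell_i-P\ell_i)+\frac1n\sum_i\Big(\frac{\xi_i'}{\pi_i'}-1\Big)(P\ell_i-P'\ell_i).\tag{A.1}$$
Since $\hat\theta\in Q$, the excess loss is at most $\Delta(\hat\theta)-\Delta(\tilde\theta)+\eta\varepsilon^2/2$.

Consider $X=n^{-1}\sum_i(\xi_i/\pi_i-1)c_i$ with $|c_i|\le AW_i$. Terms with $\pi_i=1$ vanish. The other terms are bounded by $A/r$, and their variances sum to at most $(2+B)A^2/r$. Bernstein's inequality gives
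$$P\big(|X|>CA\sqrt{t/r}\big)\le2e^{-t},\qquad0<t\le r.\tag{A.2}$$
The same holds for $\xi_i',\pi_i',r'$.

Fix $\theta\in Q$ and apply (A.2) to the two sums in $\Delta(\theta)-\Delta(\hat\theta)$, using (4.1).

- In part 1, the second sum vanishes, and the first has $A=C\delta^\nu$.
- In part 2, the first sum has $A=C\delta^{\nu-1}|\theta-\hat\theta|$. The second vanishes for the input type. For the parameter type it has $A=Ch^{\nu-1}|\theta-\hat\theta|$, and $h^{\nu-1}/\sqrt{r'}=\delta^{\nu-1}/\sqrt r$.

To make these bounds uniform, note that always
$$|\Delta(\theta)-\Delta(\theta')|\le Cn\delta^{-1}|\theta-\theta'|^{\min(\nu,1)},\qquad\delta\ge\varepsilon/n.$$
Hence there is a net of $Q$ with at most $e^{C\Lambda}$ points such that passing to the nearest net point costs at most $\eta\varepsilon^2/2$ in either bound. Take $t=C'\Lambda$, with $C'$ so large that the union bound over the net is at most $1/(2nk)$. Then $\sqrt{t/r}=\sqrt{C'/K}\,R^{-1/2}$. Choosing $K$ large proves both parts. ∎

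### A.2 Proof of the Upper Bounds in Theorems 1 and 2

If the minimum in the bound equals $n$, store all the rounded data. Their minimizer has excess loss at most $C\tau\le\lambda\varepsilon^2$, and (H.3) applies. Assume from now on that the minimum is smaller than $n$.

*Theorem 1.* We show by induction that $\hat\theta$ lies in the cube used at each step. This is clear for step 1. Suppose it holds at step $j$, and let $D$ be the distance from the unrounded output to $\hat\theta$. Since $h_j\ge\varepsilon$, Lemma 4.1, (4.2) and (H.3) give
$$\lambda D^2\le\eta(h_jD+h_j^2).$$
If $D>h_j/2$, the right side is below $6\eta D^2<\lambda D^2$. So $D\le h_j/2$ and $|\tilde\theta_j-\hat\theta|\le h_j$. With probability at least $1-1/n$ all steps succeed, and $h_k=\varepsilon$.

*Theorem 2.* Put $R=\varepsilon^{-\beta}$ and $r'=n$. Suppose first that $\beta=2q(2-\nu)/(q+2\nu)$, so that $R^{-1/2-\nu/q}=\varepsilon^{2-\nu}$. Run $k=\lceil\log_2(1/\varepsilon)\rceil$ steps of parameter type as in Algorithm 2, but with $h_j=2^{-j}$. At step $j$ we have $h_{j-1}\ge\varepsilon$, so
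$$\lambda D^2\le\eta(h_{j-1}^\nu\varepsilon^{2-\nu}+\varepsilon^2)\le2\eta h_{j-1}^2 .$$
Thus $D\le h_{j-1}/4$. After rounding, the error is at most $h_j$, and $h_k\le\varepsilon$.

If instead $\beta=4d/(d+2\nu)$, use one pass of input type with $Q=\Theta$. Then $R^{-1/2}\delta^\nu=\varepsilon^2$, so $D\le\varepsilon/4$. ∎

### A.3 Encoding Tables in the Physical Observations

Write $[N]=\{1,\dots,N\}$. The first lemma is a standard representation of Kashin type (see also Lyubarskii and Vershynin, 2010).

**Lemma A.1.** *There is an absolute integer $C_0$ with the following property. For each $N$ there are $A_1,\dots,A_{N'}\in\{-1,1\}^N$, with $N'=C_0N$, such that every $v\in\mathbb R^N$ with $|v|\le1/16$ equals $N'^{-1}\sum_ly_lA_l$ for some $y_l\in[-1,1]$.*

*Proof.* Let $A$ be a uniform sign vector and $u$ a unit vector. Then $E\langle A,u\rangle^2=1$ and $E\langle A,u\rangle^4\le3$. The Paley–Zygmund inequality gives $P(|\langle A,u\rangle|\ge1/2)\ge3/16$. These events form a class of VC dimension $O(N)$. By the Vapnik–Chervonenkis theorem, some sample of size $C_0N$ gives each of them frequency at least $1/8$.

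Hence $N'^{-1}\sum_l|\langle A_l,u\rangle|\ge1/16$ for all unit $u$. The left side is the support function of the compact convex set of representable vectors. That set therefore contains the ball of radius $1/16$. ∎

Fix a smooth $\psi:\mathbb R^q\to[-1/2,1/2]^q$ with support in $(-1/2,1/2)^q$. Only two choices of $\psi$ are used below.

**Lemma A.2.** *There is a constant $C_1$ such that the following holds. Let $n\ge C_1JN$ and $0<\kappa\le1/(64J\sqrt N)$. For $j\in[J]$, let $0<\delta_j\le1$, and let $\mathcal T_j\subset\mathbb R^q$ be a finite set whose points are at least $\delta_j$ apart in $|\cdot|_\infty$. Give each $u\in\mathcal T_j$ a label $z(u)\in[N]$.*

*Then there are a model satisfying (H.1), a design as in (H.2) consisting of consecutive blocks $J,\dots,1,0$, and a number $w\ge1/(4q)$, with the following property. For all $t\in\Theta$ and all tables $v_j:[N]\to[-1,1]^q$, some responses in $[-1,1]$ give*
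$$L(\theta)=\mathrm{const}+w\Big\{|\theta-t|^2-2\kappa\sum_{j=1}^J\delta_j^\nu\sum_{u\in\mathcal T_j}\Big\langle v_j(z(u)),\psi\Big(\frac{\theta-u}{\delta_j}\Big)\Big\rangle\Big\}.\tag{A.3}$$
*The responses in block $0$ depend only on $t$, and those in block $j$ only on $v_j$. Equal inputs have equal responses. If all $\delta_j\le(C_1JN)^{-1/d}$, the model satisfies (H.1′).*

*Proof.* We first define the model at finitely many inputs, called sites.

Block $0$ has a site for each $\alpha\in[q]$, with model $\theta_\alpha$ and response $t_\alpha$. Each is repeated $n_0=\lfloor n/(2q)\rfloor$ times. These contribute $w|\theta-t|^2$, where $w=n_0/n\in[1/(4q),1/(2q)]$.

Block $j$ has two sites for each $(\alpha,l)\in[q]\times[N']$. Put
$$g(\theta)=\delta_j^\nu\sum_{u\in\mathcal T_j}A_l(z(u))\,\psi_\alpha\big((\theta-u)/\delta_j\big).$$
The summands have disjoint supports, so $|g|\le1/2$. The first site has model $g$ and response $y_{j\alpha l}$. The second has model $\sqrt{1-g^2}-1$ and response $-1$. Their squared residuals add up to
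$$y_{j\alpha l}^2+1-2y_{j\alpha l}\,g .$$
Each of these sites is repeated $n_1=\lfloor n/(4JqN')\rfloor\ge n/(8JqN')$ times. Any remaining observations go to one further site in block $0$, with zero model and zero response.

To obtain (A.3), it suffices that for all $z\in[N]$,
$$\frac1{N'}\sum_ly_{j\alpha l}A_l(z)=\frac{w\kappa n}{n_1N'}\,v_j(z)_\alpha .$$
As a vector indexed by $z$, the right side has norm at most $4J\kappa\sqrt N\le1/16$. Lemma A.1 supplies the responses.

It remains to place the sites and extend the model. Let $\rho\le1/4$ be the largest power of two with $\rho^{-d}\ge8JqN'$. For large $C_1$, we have $\rho\ge(C_1JN)^{-1/d}\ge1/n$. Place the sites of blocks $J,\dots,1$ in lexicographic order on $\rho\mathbb Z^d\cap([0,1/4]\times[0,1]^{d-1})$. Place those of block $0$ at fixed dyadic points with first coordinate at least $1/2$.

Multiply the function of each site by a smooth bump in $x$ that equals one at the site, and add the products. The bumps are rescaled copies of one function and have disjoint supports. Their width is $\rho$ in blocks $j\ge1$ and is fixed in block $0$.

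In block $j\ge1$, each site function has the form $\delta_j^\nu\gamma(\theta/\delta_j)$, where the derivatives of $\gamma$ up to order $\underline\nu+1$ are bounded by a constant. So the $\theta$-derivatives of order $a\le\underline\nu+1$ of each product are $O(\delta_j^{\nu-a})$. If $\delta_j\le\rho$, the same is true of all derivatives in $(x,\theta)$. The inequality
$$\min(\delta^{\nu-\underline\nu},\ \delta^{\nu-\underline\nu-1}D)\le D^{\nu-\underline\nu},\qquad D>0,$$
then bounds the Hölder norm of each product by a constant. As the supports are disjoint, the sum has norm at most some $B_0(\nu,d,q)$. ∎

### A.4 Proof of the Lower Bound in Theorem 1

We need a multi-player form of the pointer chasing bound of Nisan and Wigderson (1993). Such forms appear in Guha and McGregor (2009). We give a short proof in the style of Yehudayoff (2020).

**Lemma A.3.** *Player $0$ holds a uniform $z_0\in[N]$. For $j\in[k]$, player $j$ holds a uniformly random map $F_j:[N]\to[N]$. The inputs are independent, and $z_j=F_j(z_{j-1})$. In each of $k$ rounds, players $k,\dots,0$ in this order broadcast $S$ bits each. They may use a shared random seed independent of the inputs. Let $\Pi$ consist of the seed, all messages, and $z_0,\dots,z_{k-1}$. Then*
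$$E\,d_{\rm TV}\big(\mathcal L(z_k\mid\Pi),U\big)\le k^{3/2}\sqrt{S/N},$$
*where $U$ is the uniform law on $[N]$.*

*Proof.* Condition on the seed. At the end of round $j$, let player $j-1$ also announce $z_{j-1}$. Call the transcript at that moment $\Pi_j$.

Each message is a function of earlier messages and of the speaker's input. So the inputs stay independent given any initial part of the transcript. Also, a message changes the conditional law of the speaker's input only.

Put $\epsilon_j=E\,d_{\rm TV}(\mathcal L(z_j\mid\Pi_j),U)$, so that $\epsilon_0=0$. Let $\Pi'$ be the transcript just after player $j$ speaks in round $j$. Player $j-1$ is silent between $\Pi_{j-1}$ and $\Pi'$, and player $j$ is silent between $\Pi'$ and $\Pi_j$. Therefore
$$\mathcal L(z_{j-1}\mid\Pi')=\mathcal L(z_{j-1}\mid\Pi_{j-1}),\qquad\mathcal L(F_j\mid\Pi_j)=\mathcal L(F_j\mid\Pi').$$
Let $V(z)=d_{\rm TV}(\mathcal L(F_j(z)\mid\Pi'),U)\in[0,1]$. Since $z_{j-1}$ is part of $\Pi_j$,
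$$\epsilon_j=E\,V(z_{j-1})\le\epsilon_{j-1}+\frac1N\sum_zE\,V(z).$$

Player $j$ has contributed $jS$ bits to $\Pi'$. By the chain rule, the mutual information $I(F_j;\Pi')$ is at most $jS\log2$. The values $F_j(z)$ are independent, so $\sum_zI(F_j(z);\Pi')\le jS\log2$. The inequalities of Pinsker and Jensen give $N^{-1}\sum_zE\,V(z)\le\sqrt{kS/N}$. Summing over $j$ proves the lemma. ∎

Now suppose $1\le S\le ck^{-5}\min(n,\varepsilon^{-1/a_k})$. Increasing $\varepsilon$ if necessary, we may assume $\varepsilon^{-1/a_k}\le n$.

*Scales.* Let $C_2$ be a large constant, and set
$$R=(40\varepsilon)^{-1/a_k},\qquad m=\big\lfloor(R/(C_2k^2))^{1/q}\big\rfloor,\qquad N=m^q,\qquad\kappa=R^{-1/2}.$$
Since $a_k\ge1/2$, we have $R\ge\varepsilon^{-1/a_k}/1600$. For small $c$, it follows that
$$m\ge10,\qquad N\ge16k^3S,\qquad n\ge R\ge C_2k^2N.$$
Define $h_j$ and $\delta_j$ by (4.2), so that $h_k=40\varepsilon$. Because $\nu\ge2$ and $R\ge4$, we have $h_j\le\delta_j/2\le h_{j-1}/2$. Hence
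$$\sum_{l\ge j}h_l\le\delta_j\le h_{j-1}R^{-1/q}.\tag{A.4}$$

*Nested centers.* Let $\omega_1,\dots,\omega_N$ be the centers of the $m^q$ equal subcubes of $[-1/4,1/4]^q$. They are at least $1/(2m)\ge2R^{-1/q}$ apart in $|\cdot|_\infty$. Put
$$t(z_0,\dots,z_j)=o+\sum_{i=0}^jh_i\,\omega_{z_i}.$$
Let $\mathcal T_j$ consist of all points $t(z_0,\dots,z_{j-1})$, each labeled by its last index $z_{j-1}$.

Suppose two index sequences first differ at position $i\le j-1$. By (A.4), the distance between their points is at least
$$2h_iR^{-1/q}-\tfrac12\sum_{l>i}h_l\ \ge\ \delta_{i+1}\ \ge\ \delta_j.$$
So the labels are well defined and $\mathcal T_j$ has the required separation.

*The instance.* Choose $\psi$ with $\psi(u)=u$ for $|u|_\infty\le1/3$, and apply Lemma A.2 with $J=k$. Its conditions hold for large $C_2$. Under (H.1′), we also have $\delta_j\le R^{-1/d}\le(C_1kN)^{-1/d}$, as required.

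Given the inputs of Lemma A.3, take $t=t(z_0)$ and $v_j(z)=\omega_{F_j(z)}$. The Hessian of the expression in braces in (A.3) is
$$2I+O\Big(\kappa\sum_j\delta_j^{\nu-2}\Big)=2I+O(C_2^{-1/2}).$$
Thus $\nabla^2L\succeq\frac32wI$ for large $C_2$, and (H.3) holds.

Let $\theta^\circ=t(z_0,\dots,z_k)$, where $z_j=F_j(z_{j-1})$. By (A.4), $\theta^\circ$ lies in $\Theta$, and it is within $\delta_j/4$ of $t(z_0,\dots,z_{j-1})$ in $|\cdot|_\infty$. In layer $j$, only this center contributes near $\theta^\circ$, and $\psi$ is the identity there. Since $\kappa\delta_j^{\nu-1}=h_j$,
$$\nabla L(\theta^\circ)=2w\Big\{\theta^\circ-t(z_0)-\sum_{j=1}^kh_j\,\omega_{F_j(z_{j-1})}\Big\}=0.$$
Therefore $\hat\theta=\theta^\circ$.

*The reduction.* Player $j$ can construct block $j$. The players simulate a $k$-pass procedure by broadcasting its state after each block. Then $\Pi$ determines both $\tilde\theta$ and $t(z_0,\dots,z_{k-1})$.

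The event $|\tilde\theta-\hat\theta|\le\varepsilon$ forces $\omega_{z_k}$ into a ball of radius $1/40$ determined by $\Pi$. By counting first coordinates, such a ball contains a fraction at most $1/10+1/m\le1/5$ of the $\omega_z$. Lemma A.3 gives
$$P(|\tilde\theta-\hat\theta|\le\varepsilon)\le\frac15+\frac14<\frac12 .$$
This probability is an average over instances, so the same bound holds for one of them. The model and design are the same in all instances. ∎

### A.5 Proof of the Lower Bound in Theorem 2

We use the following result of Kalyanasundaram and Schnitger (1992) and Razborov (1992). Two players hold subsets of $[N_0]$ that share at most one element. Any protocol with shared randomness that decides whether the sets are disjoint, with error at most $3/7$ on every input, exchanges at least $cN_0$ bits. By Yao's minimax principle, there is a law $\mu$ on such inputs for which average error at most $3/7$ also requires $cN_0$ bits.

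*The instance.* We may assume that $\min(n,\varepsilon^{-\beta})$ exceeds a large constant, since $kS\ge1$. Put $h=16\varepsilon\le1$. Let $m$ be the largest multiple of $4$ with $N=m^q\le c_1\min(n,\varepsilon^{-\beta})$, for a small constant $c_1$. With $\omega_z$ as before, let $u_z=o+h\omega_z$.

Put $\delta=h/(2m)$ under (H.1), and $\delta=\min\{h/(2m),(2C_1N)^{-1/d}\}$ under (H.1′). Let $H=qh^2$ and $\kappa=H\delta^{-\nu}$. Then
$$\kappa\sqrt N\le C\varepsilon^{2-\nu}N^{1/2+\nu/q}$$
under (H.1). Under (H.1′), the term $C\varepsilon^2N^{1/2+\nu/d}$ is added. By the definition of $\beta$, the bound is at most $1/128$ for small $c_1$.

Choose a smooth $\varphi$ supported in $\{|u|<1/2\}$, with $\varphi(u)=1/2-|u|^2$ for $|u|\le1/4$ and $0\le\varphi\le7/16$ elsewhere. Apply Lemma A.2 with
$$J=2,\quad\delta_1=\delta_2=\delta,\quad\mathcal T_1=\mathcal T_2=\{u_z\},\quad\psi=(\varphi,0,\dots,0),\quad t=o,$$
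labeling $u_z$ by $z$. Let the first coordinates of the two tables be the indicators of sets $E_1,E_2\subset[N]$. Then $L=\mathrm{const}+wG$, where
$$G(\theta)=|\theta-o|^2-2H\sum_z\big(1_{E_1}(z)+1_{E_2}(z)\big)\,\varphi\big((\theta-u_z)/\delta\big).$$

*The minimizer.* Suppose $E_1\cap E_2=\{z\}$, and write $u=u_z$. Note that $|u-o|^2\le H/16$. On the ball $|\theta-u|\le\delta/4$,
$$G(\theta)=|\theta-o|^2-2H+4H\delta^{-2}|\theta-u|^2 .$$
This quadratic is minimized at $\theta^\circ=u+(o-u)/(1+4H\delta^{-2})$. We have $|\theta^\circ-u|\le\delta^2/(16h)\le\delta/4$. On the ball, $G(\theta)-G(\theta^\circ)\ge|\theta-\theta^\circ|^2$.

Off the ball, $G(\theta)\ge|\theta-o|^2-7H/4$. Also $G(\theta^\circ)\le G(u)\le H/16-2H$. Hence, off the ball,
$$G(\theta)-G(\theta^\circ)\ge|\theta-o|^2+\tfrac3{16}H\ge|\theta-o|^2+|\theta^\circ-o|^2\ge\tfrac12|\theta-\theta^\circ|^2 .$$
So $\hat\theta=\theta^\circ$, and (H.3) holds.

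Let $Z_+$ be the set of indices $z$ for which the first coordinate of $\omega_z$ exceeds $1/8$. Let $Z_-$ be the set for which it is below $-1/8$. Each has $N_0=N/4$ elements. If the common element lies in $Z_\pm$, then
$$\pm(\hat\theta-o)_1\ge h/8-h/32>\varepsilon.$$
An $\varepsilon$-accurate estimator therefore reveals which of the two groups contains it.

*The reduction.* Let $\mu_0$ be $\mu$ conditioned on disjointness. Given an input drawn from $\mu$, the players use shared randomness to choose one of $Z_+,Z_-$ uniformly. They place their sets in the chosen group, and an independent pair drawn from $\mu_0$ in the other group. They simulate the procedure and learn the sign of $(\tilde\theta-o)_1$, counting zero as positive. This takes at most $2kS+1$ bits.

Conditionally on disjoint inputs, the data are independent of the chosen group. So the sign matches that group with probability $1/2$. For intersecting inputs, it matches with probability at least $2/3$.

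After a match, the players answer "intersecting" with probability $6/7$. In every other case they answer "disjoint". The error is at most $3/7$ in both cases. Hence $2kS+1\ge cN$, which proves the bound. ∎

### A.6 Proof of Corollary 3.1

By (3.1), $a_k$ is of order $(\nu-1)^k$ if $\nu>2$, and of order $k$ if $\nu=2$. For $k\le\log n$, Theorem 1 shows that $(\log n)^A$ bits suffice when $a_k\ge C_A\log n/\log\log n$. It also shows that they do not suffice when $a_k\le c_A\log n/\log\log n$. Solving for $k$ gives parts 1 and 2. Part 3 follows from Theorem 2. ∎

### A.7 Proof of Theorem 3

*Part 1.* Run Algorithm 2 with $\varepsilon=n^{-1/2}/\log n$. Then $R\le n^{1/(2a_k)}\log^2n$. The memory bound and the convergence follow from Section A.2, conditionally on the data.

A pass of parameter type uses $O(1)$ evaluations for each observation, and $O(R)$ more when $\xi_i'=1$. The total is
$$O(n+r'R)=O(n+\Lambda R^{2a_1+1}).$$
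A pass of input type uses none while reading. For $k\ge2$ we have $2a_1+1<2a_k$, so $\Lambda R^{2a_1+1}=o(n)$.

*Part 2.* We may increase $S_n$ so that $S_n\ge\log n$. Use the instances of Section A.4 with $\varepsilon_n=(ck^{-5}/S_n)^{a_k}$. Then $K_n=\sqrt n\,\varepsilon_n\to\infty$ and $N=o(n)$.

Let $\zeta$ equal the constructed response at each site and zero elsewhere, so that $\theta^*=\theta^\circ$. The players generate the errors $e_i$ as part of the seed. The bound of Section A.4 then applies to $|\tilde\theta-\theta^*|$.

Assumption (H.2) holds with probability tending to one by the law of large numbers. For (H.3), note that
$$L-L^*=\mathrm{const}-\frac2n\sum_ie_i\,y^s(x_i,\theta).$$
By the form of the site functions, the Hessian of this difference is bounded, uniformly in $\theta$, by $Ck$ times the largest absolute value of $O(kN)$ sums of the form $n^{-1}\sum_{i\in I}\pm e_i$. The index sets and signs are fixed, so each sum has variance at most $\sigma^2/n$. Since $N=o(n)$, Chebyshev's inequality and a union bound show that the largest tends to zero in probability. Thus $\nabla^2L\succeq wI$ with probability tending to one, which gives (H.3). ∎

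### A.8 Proof of Proposition 3.1

Let $\mathcal U$ be a finite $\delta_0$-net of $\Theta$, for a small constant $\delta_0$. Put
$$G_i=\big(\nabla_\theta y^s(x_i,u)\big)_{u\in\mathcal U},\qquad M(\theta)=\frac1n\sum_iy^s(x_i,\theta)G_i,\qquad\hat M=\frac1n\sum_iy_iG_i .$$
The function $M$ is known, because the design is known. In one pass, accumulate $n\hat M$ to precision $1/n$ per update, stopping if an entry exceeds $n^2$ in absolute value. This takes $O(\log n)$ bits, and the stopping probability tends to zero. The stored vector is $M(\theta^*)+O_p(n^{-1/2})$. Let $\tilde\theta$ minimize its distance to $M(\theta)$. Then $|M(\tilde\theta)-M(\theta^*)|=O_p(n^{-1/2})$.

Fix $\theta$, and put $v=\theta-\theta^*$ and $D_i=y^s(x_i,\theta)-y^s(x_i,\theta^*)$. Integrate the gradient along the segment from $\theta^*$ to $\theta$, replacing each point by its nearest net point. This gives $D_i=\langle\gamma,G_i\rangle+O(\delta_0|v|)$, where $\gamma$ does not depend on $i$ and $|\gamma|\le|v|$. Since $|D_i|\le C|v|$,
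$$\lambda|v|^2\le\frac1n\sum_iD_i^2\le|v|\,|M(\theta)-M(\theta^*)|+C\delta_0|v|^2 .$$
For $\delta_0\le\lambda/(2C)$, we obtain $|\theta-\theta^*|\le2\lambda^{-1}|M(\theta)-M(\theta^*)|$. Taking $\theta=\tilde\theta$ completes the proof. ∎

## References

Assadi, S., Karpov, N. and Zhang, Q. (2019). Distributed and streaming linear programming in low dimensions. *Proc. PODS*.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.* 4, 3–18.

Chan, T. M. and Chen, E. Y. (2007). Multi-pass geometric algorithms. *Discrete Comput. Geom.* 37, 79–102.

Guha, S. and McGregor, A. (2008). Tight lower bounds for multi-pass stream computation via pass elimination. *Proc. ICALP*.

Guha, S. and McGregor, A. (2009). Stream order and order statistics: quantile estimation in random-order streams. *SIAM J. Comput.* 38, 2044–2059.

Heinrich, S. and Sindambiwe, E. (1999). Monte Carlo complexity of parametric integration. *J. Complexity* 15, 317–341.

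Kalyanasundaram, B. and Schnitger, G. (1992). The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* 5, 545–557.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 334–351.

Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. *J. R. Stat. Soc. B* 63, 425–464.

Li, Y., Lin, H. and Woodruff, D. P. (2023). The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *Proc. SODA*.

Lv, S., Wang, Y. and Yu, J. (2022). Fast calibration for computer models with massive physical observations. arXiv:2211.12731.

Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* 56, 3491–3501.

Munro, J. I. and Paterson, M. S. (1980). Selection and sorting with limited storage. *Theoret. Comput. Sci.* 12, 315–323.

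Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.* 22, 211–219.

Quiroz, M., Kohn, R., Villani, M. and Tran, M.-N. (2019). Speeding up MCMC by efficient data subsampling. *J. Amer. Statist. Assoc.* 114, 831–843.

Razborov, A. A. (1992). On the distributional complexity of disjointness. *Theoret. Comput. Sci.* 106, 385–390.

Salehkaleybar, S., Sharifnassab, A. and Golestani, S. J. (2021). One-shot federated learning: theoretical limits and algorithms to achieve them. *J. Mach. Learn. Res.* 22.

Tuo, R. and Wu, C. F. J. (2015). Efficient calibration for imperfect computer models. *Ann. Statist.* 43, 2331–2352.

Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *J. Amer. Statist. Assoc.* 113, 829–844.

Wong, R. K. W., Storlie, C. B. and Lee, T. C. M. (2017). A frequentist approach to computer model calibration. *J. R. Stat. Soc. B* 79, 635–648.

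Yehudayoff, A. (2020). Pointer chasing via triangular discrimination. *Combin. Probab. Comput.* 29, 485–494.

Zhao, W. and Tang, R. (2026). Subsampled pseudo-posteriors for scalable Bayesian moment-condition inference. arXiv:2609.05308.
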